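# CLIQUES OF THE CONTRADICTION GRAPH GROW LIKE MISTAKE TREES, AND THE LOGARITHMIC GAP COUNTS ONLY CHANGES OF HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Moran, Schefler and Yehudayoff proved that the clique number $\omega_m$ of the order-$m$ contradiction graph of a concept class is either always $2^m$ or polynomially bounded. They bounded the clique dimension by $O(d\log d)$ in terms of the Littlestone dimension $d$, and asked whether the logarithm is needed. We compare $\omega_m$ with the largest number $\rho_m$ of realizable paths in a mistake tree of depth $m$. For every class, $\rho_m\le\omega_m\le 2(12d)^d\rho_m$. Hence $\omega_m=\Theta(m^r)$ for an integer $r$, the thicket density, which gives the exact degree in their dichotomy. Moreover $\omega_m\le\rho_m^{4+1/\varepsilon}$ whenever $m\ge 2d^{1+\varepsilon}$. At smaller orders we replace their balanced-point lemma by one that produces many distinct counterexamples at once. It shows that a class learnable on duplicate-free sequences with $\ell$ mistakes and $k$ changes of hypothesis has clique dimension $O(\ell\log 2k)$. We also prove that the clique and Littlestone dimensions agree up to an absolute constant for subspace classes over every field, for products of any number of $C_4$-free classes, and for sparse random classes. The linear bound for arbitrary classes remains open.

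## 1. Introduction

The *contradiction graph* $G_m(H)$ of a class $H\subseteq\{0,1\}^X$ has the realizable samples of length $m$ as vertices. Two samples are adjacent when they label some point differently. Alon, Moran, Schefler and Yehudayoff [2] introduced these graphs to characterize private learnability. Campbell, Ibaibarriaga and Reyzin [3] showed that they determine the VC dimension. The paper [1] studied the duplicate-free subgraph $G_m^{\neq}(H)$. It identified its $2^m$-cliques with partitions of a Boolean cube into subcubes, and showed that even a cube-trace clique need not have a common support.

The certificates of [1] and [3] depend on how a clique sits inside the graph. The characterization in [2] uses only the size of a clique, and it left open how much that size says about learning.

Write $\omega_m=\omega_m(H)$ for the clique number of $G_m(H)$. Let $\mathrm{CD}(H)=\sup\{m:\omega_m=2^m\}$ be the *clique dimension* and $\mathrm{LD}(H)$ the Littlestone dimension. The realizable paths of a mistake tree of depth $m$ form a clique, and we write $\rho_m$ for the largest size of a clique of this kind.

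It is shown in [2] that every clique has a point that receives each label from an $\Omega(1/m)$ fraction of its members. Iterating this gives
$$\mathrm{LD}(H)\le \mathrm{CD}(H)\le O\big(\mathrm{LD}(H)\log \mathrm{LD}(H)\big).$$
The first part of the following question is posed there.

**Question 1.1.** Is $\mathrm{CD}(H)=O(\mathrm{LD}(H))$? More strongly, is there an absolute constant $C$ with $\omega_m\le\rho_m^{C}$ for all $H$ and $m$?

The second statement implies the first, because $\rho_m\le(em/d)^d$ for $m\ge d=\mathrm{LD}(H)\geq 1$. We do not settle Question 1.1 for all classes and orders. We prove its stronger form for every class outside the window $d\le m\le d^{1+o(1)}$, and we remove the logarithm inside that window for several broad families.

**Theorem (every class; Theorems 3.4 and 3.5).** *Let $1\le d=\mathrm{LD}(H)<\infty$. Then $\rho_m\le\omega_m\le2(12d)^d\rho_m$ for all $m$, and $\omega_m\le\rho_m^{4+1/\varepsilon}$ for all $\varepsilon>0$ and $m\ge2d^{1+\varepsilon}$. There is an integer $r\le d$ such that $\omega_m=\Theta(m^r)$.*

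In the window, taking one example at a time costs a factor of order $m$ per example. We show that $t$ distinct examples can be taken together at a total cost of $(m/t)^{O(t)}$ for $t\le m/2$. The proof assigns orthogonal product vectors to disjoint subcubes and then truncates them. Truncation makes the vectors short, and it preserves orthogonality unless two samples overlap in many points. One consequence is an approximate form of common support that holds for all large cliques.

**Theorem (shared examples; Corollary 4.3).** *For every $\varepsilon>0$ there is $c>0$ such that, in any clique of $G_m(H)$ with $N>2^{\varepsilon m}$ members, some $\lfloor cm\rfloor$ distinct labeled examples are common to at least $2^{-\varepsilon m}N$ members.*

Iterating the lemma of [2] gives only about $\varepsilon m/\log m$ common examples. Our examples can also be required to be counterexamples to any prescribed hypothesis, which leads to the next result.

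**Theorem (changes of hypothesis; Theorem 4.4).** *Let $1\le k\le\ell$. Suppose a deterministic learner makes at most $\ell$ mistakes and changes its hypothesis at most $k$ times on every duplicate-free realizable sequence. Then $\mathrm{CD}(H)=O(\ell\log 2k)$.*

The case $k=\ell=\mathrm{LD}(H)$ is the bound of [2]. The restriction to duplicate-free sequences is essential: if repetitions are allowed, no learner with a finite mistake bound has $k<\mathrm{LD}(H)$.

Two further families can be treated even though their learners may have to change hypothesis many times. Call a class *$t$-thin* if no $t$ distinct points are all labeled $1$ by more than $2^t$ concepts.

**Theorem (linear bounds; Theorem 5.2 and Corollary 6.2).** *A product of classes that are $t_1,\dots,t_q$-thin has clique dimension less than $50(t_1+\dots+t_q)$. The class of linear subspaces, restricted to any set of vectors of finite positive rank over any field, satisfies $\mathrm{CD}<10\,\mathrm{LD}$.*

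The closest earlier work is [2]. Section 3 refines its argument, which is a tournament count of the kind used by Yannakakis [7]. The function $\rho_m$ is Bhaskar's thicket shatter function. That its growth exponent is an integer is due to Bhaskar and, independently, to Freitag and Mubayi (see [4]); the passage to arbitrary cliques is what we add.

Sections 4 and 5 use Lovász's method of orthogonal representations [6]. The biased weights go back to Tuza's set-pair inequality [8], and the restriction to small subsets is in the tradition of Frankl and Wilson [9]. Füredi, Gyárfás and Király [10] studied set-pair systems whose sets meet pairwise in at most one point. Section 6 combines the zero-pattern argument of Rónyai, Babai and Ganapathy [11] with the fooling-set inequality of [12].

## 2. Preliminaries

Throughout, $X$ and $H\subseteq\{0,1\}^X$ are nonempty, and logarithms are to base $2$.

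**2.1. Samples and cliques.** A *sample* $S$ is a labeling of a finite set $\operatorname{supp}(S)\subseteq X$. It is *realizable* if it extends to some $h\in H$, called a *realizer*. We write $S\sim T$ if $S$ and $T$ give some point opposite labels. A *clique of order $m$* is a set of pairwise adjacent realizable samples with at most $m$ points each.

The largest size of such a clique is $\omega_m$, since repeating entries brings a nonempty sample to length $m$. If $|X|\ge m$, it is also the clique number of $G_m^{\neq}(H)$, since a sample can be extended along a realizer. The members of a clique define disjoint subcubes of measure at least $2^{-m}$, so $\omega_m\le2^m$.

Given a hypothesis $g\in\{0,1\}^X$, split $\operatorname{supp}(S)$ into the set $A_S$ where $S$ disagrees with $g$ and the set $B_S$ where it agrees. Then
$$S\sim T\iff A_S\cap B_T\ne\emptyset\ \text{ or }\ A_T\cap B_S\neq\emptyset. \tag{1}$$

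**2.2. Trees.** A *mistake tree* is a finite binary tree whose internal nodes carry points of $X$, with outgoing edges labeled $0$ and $1$. A leaf is *realized* by a class $V$ if some $h\in V$ follows the path to it. Let $\rho_m(V)$ be the largest number of realized leaves in a tree of depth at most $m$. Then $\mathrm{LD}(V)$ is the largest $d$ with $\rho_d(V)=2^d$, and $\mathrm{LD}(\emptyset)=-1$.

Two realized paths contradict each other at the node where they separate, so $\rho_m\le\omega_m$.

If $V$ is nonempty and $\mathrm{LD}(V)$ is finite, then at each point at most one label preserves the Littlestone dimension. So there is a hypothesis $g_V$, that of the standard optimal algorithm [5], with
$$\mathrm{LD}\big(\{h\in V:h(x)\ne g_V(x)\}\big)<\mathrm{LD}(V)\qquad\text{for all }x\in X. \tag{2}$$

A *$K$-fan* is a sequence $(x_1,b_1),\dots,(x_K,b_K)$ of labeled points. Its *branches* in $V$ are
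$$V_i=\{h\in V: h(x_i)=b_i,\ h(x_j)\ne b_j\text{ for all }j<i\}.$$
Passing to a subsequence can only enlarge the branches that remain. Query $x_1,\dots,x_K$ in order, and attach a tree of depth at most $n$ at the first answer $b_i$. This shows that
$$\rho_{K+n}(V)\ge\sum_{i\le K}\rho_n(V_i). \tag{3}$$

## 3. Large orders: cliques and trees

**3.1. From a clique to a tree.**

**Lemma 3.1.** *Let $2\le K\le m$ be integers, let $\gamma=\log K/\log m$, and let $a_1\ge\dots\ge a_m\ge0$. Then $\sum_{i\le K}a_i^\gamma\ge\big(\sum_{i\le m}a_i\big)^\gamma$.*

*Proof.* Since $0<\gamma\le1$, the function $F(a)=(\sum_{i\le K}a_i^\gamma)^{1/\gamma}$ is homogeneous and superadditive on nonnegative vectors, by the reverse Minkowski inequality.

Let $u_j$ be the indicator vector of $\{1,\dots,j\}$. Then $F(u_j)=\min(j,K)^{1/\gamma}\ge j$, because $1/\gamma\geq 1$ and $K^{1/\gamma}=m$. With $a_{m+1}=0$ we have $a=\sum_j(a_j-a_{j+1})u_j$. Therefore $F(a)\ge\sum_j j(a_j-a_{j+1})=\sum_i a_i$. □

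**Proposition 3.2.** *Let $K,m,\gamma$ be as in Lemma 3.1, and let $V$ be a nonempty class with $\mathrm{LD}(V)\le d$. Then*
$$\rho_{Kd}(V)\ge\big(\omega_m(V)/3^d\big)^{\gamma}.$$

*Proof.* We use induction on $d$. Let $Q$ be a clique of size $N=\omega_m(V)$, and choose realizers $h_S\in V$. The claim is trivial if $N=1$, which covers $d=0$. Suppose $N\ge2$, and define $A_S,B_S$ using $g=g_V$.

By (1), some $T\in Q$ has $A_S\cap B_T\ne\emptyset$ for at least $\lceil (N-1)/2\rceil\ge N/3$ members $S$. List $B_T$ as $x_1,\dots,x_n$, where $n\le m$, and consider the fan with entries $(x_i,1-g(x_i))$. The realizer of each of these members lies in one of its branches $V_i$. So the numbers $a_i=|\{S\in Q:h_S\in V_i\}|$ satisfy $\sum_i a_i\ge N/3$.

If $a_i>0$, then $\omega_m(V_i)\ge a_i$, and $\mathrm{LD}(V_i)\le d-1$ by (2). Let $I$ index the $K$ largest nonzero $a_i$, or all of them if there are fewer than $K$. Apply (3) to the subsequence indexed by $I$, then the induction hypothesis, then Lemma 3.1:
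$$\rho_{Kd}(V)\ge\sum_{i\in I}\rho_{K(d-1)}(V_i)\ge\sum_{i\in I}\big(a_i/3^{d-1}\big)^\gamma\ge\big(N/3^d\big)^\gamma .\qquad\square$$

**3.2. The comparison.** With $K=m$, the proposition loses only a factor $3^d$, but its tree is $d$ times too deep. Random pruning corrects the depth.

**Lemma 3.3.** *If $1\le d=\mathrm{LD}(H)<\infty$ and $m\ge2d$, then $\rho_{dm}\le2(4d)^d\rho_m$.*

*Proof.* Take a tree of depth at most $dm$ with $\rho_{dm}$ realized leaves. Consider a node carrying the point $x$, and let $V$ be the set of concepts reaching it. Call the edge labeled $1-g_V(x)$ *light*; if $V$ is empty, designate either edge. By (2), a realized path uses at most $d$ light edges.

Mark each internal node independently with probability $p=1/(4d)$. At each unmarked node, delete the subtree below the light edge and contract the other edge.

A realized leaf survives exactly when all light edges on its path start at marked nodes. This has probability at least $p^d$, and the leaf is then still realized. Conditional on its survival, the number of other marked nodes on its path has mean at most $pdm=m/4$. With probability at least $1/2$ that number is at most $m/2$, so that the new depth of the leaf is at most $d+m/2\le m$.

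Cut the pruned tree at depth $m$ and take expectations. This gives $\rho_m\ge\frac12p^d\rho_{dm}$. □

**Theorem 3.4.** *Let $1\le d=\mathrm{LD}(H)<\infty$.*

(a) *For every $m\ge1$, $\ \rho_m\le\omega_m\le2(12d)^d\rho_m$.*

(b) *For every $\varepsilon>0$ and every $m\ge2d^{1+\varepsilon}$, $\ \omega_m\le\rho_m^{4+1/\varepsilon}$.*

*Proof.* (a) If $m<2d$, then $\omega_m\le4^d$. Otherwise Proposition 3.2 with $K=m$ gives $\omega_m\le3^d\rho_{dm}$, and Lemma 3.3 applies.

(b) Put $K=\lfloor m/d\rfloor\ge2$. Then $d^\varepsilon\le m/(2d)\le K$, so $m\le2Kd\le K^{2+1/\varepsilon}$. Since $Kd\le m$, Proposition 3.2 gives $\omega_m\le3^d\rho_m^{2+1/\varepsilon}$. Finally $3^d\le\rho_m^2$, because $\rho_m\ge2^d$. □

**3.3. The degree.** For $K\ge2$, define the *$K$-fan rank* $r_K(V)$ recursively. We have $r_K(V)\ge0$ if and only if $V\ne\emptyset$. We have $r_K(V)\ge j+1$ if and only if some $K$-fan has $r_K(V_i)\ge j$ for all $K$ branches.

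By induction, $r_K(V)$ is nondecreasing in $V$ and nonincreasing in $K$. Also $r_2(V)\le\mathrm{LD}(V)$, because the two branches of a $2$-fan lie on opposite sides of its first point. So, for a class of finite Littlestone dimension $d$,
$$r(H)=\min_{K\ge2}r_K(H)$$
is an integer between $0$ and $d$.

**Theorem 3.5.** *If $\mathrm{LD}(H)<\infty$ and $r=r(H)$, then $\omega_m=\Theta(m^r)$, with constants depending on $H$.*

*Proof.* If $\mathrm{LD}(H)=0$, then $\omega_m=1$ and $r=0$. Otherwise, by Theorem 3.4(a), it suffices to show that $\rho_m=\Theta(m^r)$. This identifies $r$ with the thicket density of [4]; we include the argument for completeness.

For the lower bound, $r_K(H)\ge r$ for every $K$. Iterating (3) gives $\rho_{rK}\ge K^r$. So $\rho_m\ge\lfloor m/r\rfloor^r$ if $r\ge1$, and $\rho_m\ge1$ in any case.

For the upper bound, fix $K$ with $r_K(H)=r$. We show by induction on $\ell$ that every nonempty $V$ with $\mathrm{LD}(V)\le\ell$ and $r_K(V)\le j$ satisfies
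$$\rho_m(V)\le(K+1)^\ell m^j .$$
If $\ell=0$, then $|V|=1$ and the claim holds.

For the step, follow $g_V$ through a tree of depth at most $m$. The edges leaving this path form a fan with at most $m$ entries. Apart from the end of the path, every realized leaf lies below one of these edges and is realized by the corresponding branch $V_i$. By (2), $\mathrm{LD}(V_i)\le\ell-1$.

At most $K-1$ branches have $r_K(V_i)=j$, since $K$ of them would give $r_K(V)\ge j+1$. The others have rank at most $j-1$, and are empty if $j=0$. With $c=(K+1)^{\ell-1}$, the number of realized leaves is at most
$$1+(K-1)c\,m^j+m\cdot c\,m^{j-1}\le(K+1)c\,m^j.\qquad\square$$

## 4. Small orders: distinct counterexamples in batches

For integers $m\ge0$ and $t\ge1$, put
$$\mu=\mu(m,t)=e\,(1+m/t).$$
Then $\mu\ge e$ and $\binom mt\le\binom{m+t}{t}\le\mu^t$.

**4.1. Truncated product vectors.** Fix a hypothesis $g$, and put $\lambda=1+m/t$. Work in a real inner product space with an orthonormal basis $(e_U)$ indexed by the finite sets $U\subseteq X$. For a sample $S$ with at most $m$ points, define
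$$w_S(x)=\begin{cases}\lambda^{1/2}&x\in A_S,\\-\lambda^{-1/2}&x\in B_S,\end{cases}\qquad\quad
\psi_S=\sum_{\substack{U\subseteq\operatorname{supp}(S)\\|U\cap A_S|<t}}\Big(\prod_{x\in U}w_S(x)\Big)e_U .$$

**Lemma 4.1.** *These vectors have the following properties.*

(i) $\langle\psi_S,e_\emptyset\rangle=1$.

(ii) $\|\psi_S\|^2\le e^{-t}\mu^{2t}$.

(iii) *If $S\sim T$, $\ |A_S\cap\operatorname{supp}(T)|<t$ and $|A_T\cap\operatorname{supp}(S)|<t$, then $\langle\psi_S,\psi_T\rangle=0$.*

*Proof.* Part (i) is immediate. For (ii), use $\lambda^j\le\lambda^{2t-j}$ for $j<t$:
$$\|\psi_S\|^2=(1+\lambda^{-1})^{|B_S|}\sum_{j<t}\binom{|A_S|}{j}\lambda^j\le\lambda^{2t}(1+\lambda^{-1})^m\le\lambda^{2t}e^t=e^{-t}\mu^{2t}.$$

For (iii), let $I=\operatorname{supp}(S)\cap\operatorname{supp}(T)$. By hypothesis, every $U\subseteq I$ occurs in both sums. Hence
$$\langle\psi_S,\psi_T\rangle=\prod_{x\in I}\big(1+w_S(x)w_T(x)\big).$$
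At a point where $S$ and $T$ contradict each other, $w_S(x)w_T(x)=-1$. □

**4.2. The batch lemma.**

**Lemma 4.2.** *Let $Q$ be a clique of order $m$, let $g$ be any hypothesis, and let $t\ge1$. If $|Q|>\mu^{4t}$, then there is a set $U$ of $t$ distinct points such that $U\subseteq A_S$ for at least $|Q|/\mu^{4t}$ members $S\in Q$.*

*Proof.* Put $N=|Q|$. Let $M$ be the maximum of $1$ and of the numbers $|\{S\in Q:U\subseteq A_S\}|$ over all $t$-element sets $U$.

For a fixed $T$, at most $\binom mtM$ members $S$ satisfy $|A_S\cap\operatorname{supp}(T)|\ge t$. By Lemma 4.1(iii), the number of ordered pairs $(S,T)$ with $\langle\psi_S,\psi_T\rangle\ne0$ is therefore at most
$$N\Big(1+2\tbinom mtM\Big)\le3N\mu^tM .$$
By parts (i) and (ii) and the Cauchy–Schwarz inequality,
$$N^2=\Big\langle\sum_S\psi_S,\,e_\emptyset\Big\rangle^2\le\Big\|\sum_S\psi_S\Big\|^2\le3N\mu^tM\cdot e^{-t}\mu^{2t}\le N\mu^{4t}M .$$
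So $M\ge N/\mu^{4t}>1$, and $M$ is attained by some set $U$. □

**Corollary 4.3.** *For every $\varepsilon>0$ there is $c>0$ such that, in any clique $Q$ of order $m$ with $|Q|>2^{\varepsilon m}$, some $\lfloor cm\rfloor$ distinct labeled examples are common to at least $2^{-\varepsilon m}|Q|$ members.*

*Proof.* Choose $c>0$ with $4c\log(e(1+1/c))\le\varepsilon$, and put $t=\lfloor cm\rfloor$. We may assume $t\ge1$. The function $t\mapsto t\log(e(1+m/t))$ is increasing, so $\mu^{4t}\le2^{\varepsilon m}$. Apply Lemma 4.2 with any $g$. The members with $U\subseteq A_S$ all label $U$ by $1-g$. □

**4.3. The theorem.** A *learner* maps each finite sequence of labeled examples to a hypothesis in $\{0,1\}^X$. While reading a sequence, it makes a *mistake* when its current hypothesis mislabels the next example. It *switches* when reading an example changes its hypothesis.

An *$(\ell,k)$-learner* for $H$ makes at most $\ell$ mistakes and at most $k$ switches on every realizable sequence of distinct points.

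**Theorem 4.4.** *If $H$ has an $(\ell,k)$-learner with $1\le k\le\ell$, then*
$$\omega_m\le\big(e(1+mk/\ell)\big)^{24\ell}\quad\text{for all }m,\qquad\text{and}\qquad \mathrm{CD}(H)\le\ell\cdot\max\{600,\ 48\log k\}.$$

*Proof.* Put $t=\lceil\ell/k\rceil$ and $\mu=\mu(m,t)$. Let $Q$ be a nonempty clique of order $m$. We maintain a duplicate-free sequence $\sigma$ and a nonempty subclique $Q'$ whose members all contain every example of $\sigma$. In particular, $\sigma$ is realizable. Initially $\sigma$ is empty and $Q'=Q$.

While $|Q'|>\mu^{4t}$, perform the following round.

1. Let $g$ be the learner's hypothesis after reading $\sigma$.
2. Delete the examples of $\sigma$ from the members of $Q'$. The resulting samples still contradict each other pairwise. Lemma 4.2, applied to them, gives a $t$-element set $U$ that avoids the points of $\sigma$.
3. Replace $Q'$ by the set of its members that label $U$ by $1-g$. This retains at least a $\mu^{-4t}$ fraction of $Q'$.
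4. Append the examples $(x,1-g(x))$, $x\in U$, to $\sigma$ one at a time. Stop when the learner switches or $U$ is exhausted.

The invariant is preserved, and every appended example is a mistake. So each round contains either a switch or $t$ mistakes. There are therefore at most $k+\ell/t\le2k$ rounds, and
$$|Q|\le\mu^{4t(2k+1)}.$$
Since $t\le2\ell/k$, $\ 2k+1\le3k$ and $\mu\le e(1+mk/\ell)$, the first bound follows.

Now suppose $\omega_m=2^m$, and put $y=m/\ell$. Then $y\le24\log(e(1+y))+24\log k$. For $y\ge600$ the first term is at most $y/2$, and so $y\le48\log k$. □

**Corollary 4.5.** *If any two distinct concepts of $H$ have fewer than $t$ positive points in common, then $\mathrm{CD}(H)\le600t$.*

*Proof.* Predict $0$ until $t$ mistakes have occurred, then switch to the only consistent concept. This is a $(t,1)$-learner. □

For example, let $H$ consist of the graphs $\{(i,c_i)\}$ of the codewords $c$ of an MDS code of dimension $t$, linear or not. Any $t$ coordinates take all possible values, so $\mathrm{LD}(H)\ge t$. Hence $\mathrm{CD}(H)=\Theta(\mathrm{LD}(H))$.

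## 5. Products of thin classes

The *product* of classes $H_1,\dots,H_q$ on disjoint domains consists of the functions on the union of the domains whose restriction to the $i$-th domain lies in $H_i$ for every $i$. Stacking mistake trees shows that its Littlestone dimension is at least $\sum_i\mathrm{LD}(H_i)$.

A learner for a product may need a switch for every factor, so Theorem 4.4 does not suffice. We instead repair the pairs on which Lemma 4.1(iii) is silent. The resulting vectors are exactly orthogonal and can be tensored.

**Lemma 5.1.** *Let $H$ be $t$-thin, and let $\mathcal S$ be a finite set of realizable samples with at most $m$ points each. There are a unit vector $c$ and vectors $\Psi_S$, $S\in\mathcal S$, such that*
$$\langle\Psi_S,c\rangle=1,\qquad\|\Psi_S\|^2\le\mu(m,t)^{6t},\qquad\langle\Psi_S,\Psi_T\rangle=0\ \text{ whenever }S\sim T.$$

*Proof.* Define $\psi_S$ using $g\equiv0$, and choose realizers $h_S$. Let $L_S$ be the set of concepts other than $h_S$ that take the value $1$ on at least $t$ points of $\operatorname{supp}(S)$. By thinness, $|L_S|\le\Lambda:=2^t\binom mt$.

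Only finitely many concepts occur as some $h_S$ or in some $L_S$. Select each of them independently with probability $p=1/(\Lambda+1)$. Let $E_S$ be the event that $h_S$ is selected and no member of $L_S$ is. Then $\Pr(E_S)\ge 1/(e(\Lambda+1))$.

In $L^2$ of this probability space, the function $\varphi_S=\mathbf 1_{E_S}/\Pr(E_S)$ satisfies
$$\langle\varphi_S,\mathbf 1\rangle=1,\qquad\|\varphi_S\|^2\le e(\Lambda+1)\le2e\,2^t\mu^t\le\mu^{4t}.$$
Put $\Psi_S=\psi_S\otimes\varphi_S$ and $c=e_\emptyset\otimes\mathbf 1$. The first two claims follow from Lemma 4.1.

Let $S\sim T$. If Lemma 4.1(iii) applies, the first tensor factors are orthogonal. Otherwise, by symmetry, $|A_S\cap\operatorname{supp}(T)|\ge t$. Since $h_S\ne h_T$, this gives $h_S\in L_T$. Then $E_S$ and $E_T$ are disjoint, and the second tensor factors are orthogonal. □

**Theorem 5.2.** *Let $H$ be the product of $H_1,\dots,H_q$, where $H_i$ is $t_i$-thin and $t_i\ge1$. Put $t=\sum_it_i$. Then*
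$$\omega_m\le\big(e(1+m/t)\big)^{7t}\quad\text{for all }m,\qquad\text{and}\qquad\mathrm{CD}(H)<50t .$$

*Proof.* Let $Q$ be a clique of order $m$, and put $\mu=\mu(m,t)$. Write $S_i$ for the part of $S$ in the $i$-th domain. The size vector $(|S_1|,\dots,|S_q|)$ takes at most $\binom{m+q}{q}\le\binom{m+t}{t}\le\mu^t$ values. So it equals a fixed vector $(m_1,\dots,m_q)$ on a subclique $Q'$ with $|Q'|\ge|Q|/\mu^t$.

Apply Lemma 5.1 in the $i$-th factor with parameters $m_i,t_i$, and give $S\in Q'$ the vector $\bigotimes_i\Psi_{S_i}$. Two members of $Q'$ contradict each other in some factor, so these vectors are pairwise orthogonal. Each has inner product $1$ with the unit vector $\bigotimes_ic_i$. By concavity of the logarithm, each has squared norm at most
$$\prod_i\mu(m_i,t_i)^{6t_i}\le\mu^{6t}.$$
Summing the vectors as in Lemma 4.2 gives $|Q'|^2\le|Q'|\mu^{6t}$. Hence $|Q|\le\mu^{7t}$.

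Finally, $y>7\log(e(1+y))$ for $y\ge50$, so $\omega_m<2^m$ for $m\ge50t$. □

**Corollary 5.3.** *Let $H$ be a product of any number of classes, each with at least two concepts and with a $C_4$-free incidence graph. Then $\mathrm{CD}(H)<100\,\mathrm{LD}(H)$.*

*Proof.* Each factor is $2$-thin and has Littlestone dimension at least $1$. □

**Corollary 5.4.** *Let $H$ be the set of rows of an $n\times n$ matrix with independent Bernoulli$(p)$ entries, where $n^{-1/8}\le p\le1/2$. With probability $1-o(1)$, $\ \mathrm{CD}(H)\le420\,\mathrm{LD}(H)$.*

*Proof.* Put $\tau=\log n/\log(1/p)\ge8$ and $t=\lceil3\tau\rceil\le25\tau/8$. The probability that some $t\times t$ submatrix is all ones is at most $(n^2p^t)^t\le n^{-t}$. If there is none, $H$ is $t$-thin and $\mathrm{CD}(H)<50t$.

Now fix $\lfloor\tau/2\rfloor\ge3\tau/8$ columns. They have at most $\sqrt n$ labelings, and a given row takes each with probability at least $p^{\tau/2}=n^{-1/2}$. So they are shattered except with probability at most $\sqrt n\,e^{-\sqrt n}$. In that case $\mathrm{LD}(H)\ge3\tau/8$, and the bound follows. □

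## 6. Algebraic classes

Let $\mathbb F$ be a field and $n,s,\Delta\ge1$. Say that $H$ is *algebraic of type $(n,s,\Delta)$* if it can be described as follows. Each concept is $h_u$ for some $u\in\mathbb F^n$. Each point $x$ comes with $s$ polynomials $p_{x,1},\dots,p_{x,s}$ in $n$ variables, of degree at most $\Delta$. The label $h_u(x)$ depends only on $x$ and on which of these polynomials vanish at $u$.

Such classes need not be thin, and we use rank in place of orthogonality.

**Theorem 6.1.** *If $H$ is algebraic of type $(n,s,\Delta)$, then*
$$\omega_m\le\binom{s\Delta m+n}{n}^{2}\quad\text{for all }m,\qquad\text{and}\qquad\mathrm{CD}(H)\le n\cdot\max\{25,\ 4\log(s\Delta)\}.$$
*If $s=\Delta=1$, then $\mathrm{CD}(H)<10n$.*

*Proof.* Let $Q$ be a clique of order $m$, and let $u_S$ be the parameter of a realizer of $S$. Let $f_S$ be the product of those polynomials $p_{x,j}$, $x\in\operatorname{supp}(S)$, that do not vanish at $u_S$. Then $f_S(u_S)\ne0$ and $\deg f_S\le s\Delta m$. So the matrix $M=(f_S(u_T))_{S,T\in Q}$ has rank at most $\binom{s\Delta m+n}{n}$.

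Suppose $S$ and $T$ contradict each other at $x$. Then some $p_{x,j}$ vanishes at exactly one of $u_S,u_T$, say at $u_T$. It is a factor of $f_S$, so $f_S(u_T)=0$.

The entrywise product of $M$ and its transpose is therefore diagonal with nonzero diagonal entries. It is a submatrix of $M\otimes M^{\mathsf T}$, so $|Q|\le(\operatorname{rank}M)^2$.

Now suppose $\omega_m=2^m$, and put $y=m/n$. Then $y\le2\log(e(1+y))+2\log(s\Delta)$. The first term is at most $y/2$ for $y\ge25$, and less than $y$ for $y\ge10$. Both dimension bounds follow. □

**Corollary 6.2.** *Let $X$ be any spanning subset of $\mathbb F^n$, and let $H$ consist of the indicator functions of the sets $W\cap X$, where $W$ ranges over the linear subspaces. Then*
$$n=\mathrm{LD}(H)\le\mathrm{CD}(H)<10n .$$

*Proof.* A basis contained in $X$ is shattered. Predicting $1$ exactly on the span of the positive examples seen so far makes at most $n$ mistakes. So $\mathrm{LD}(H)=n$.

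Given $W$, choose a basis $f_1,\dots,f_j$ of its annihilator. Over the rational function field $\mathbb F(z_1,\dots,z_n)$, put $u_W=\sum_iz_if_i$. For $x\in\mathbb F^n$ we have $u_W\cdot x=0$ exactly when $x\in W$. So $H$ is algebraic of type $(n,1,1)$ over that field. □

This covers the flats of every representable matroid. Through the Veronese map, it also covers the class of all algebraic sets defined by equations of at most a given degree, on any domain.

## 7. Controls

Four examples calibrate the results.

*Cliques can be larger than trees.* For singletons on an infinite domain, $\rho_m=m+1$. Identify $2m-1$ of the points with $\mathbb Z_{2m-1}$. Let $S_i$ label $i$ by $1$ and $i+1,\dots,i+m-1$ by $0$. These samples form a clique of size $2m-1$. So the factor in Theorem 3.4(a) cannot be replaced by $1+o(1)$.

*The form of the bounds is right.* Consider the concepts with at most $\ell$ positive points on an infinite domain. This class is $\ell$-thin, and the constant hypothesis $0$ is an $(\ell,1)$-learner for it. It has $\omega_m\ge\binom m\ell$. So Theorem 5.2, and Theorem 4.4 at bounded $k$, are sharp for $m\geq 2\ell$ up to the constant in the exponent.

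*Distinctness is needed.* Suppose sequences may repeat points. An adversary can descend a shattered tree, choosing at each node the label that the current hypothesis gets wrong. It repeats that example until the learner switches. Any learner with a finite mistake bound then switches at least $\mathrm{LD}(H)$ times, and Theorem 4.4 would give no more than [2].

*Fractional colorings cannot give these bounds.* Feldman and Xiao [13] showed that learning lines in $\mathbb F_p^2$ with pure differential privacy requires $\Omega(\log p)$ examples. Take the union of these classes over all primes $p$, on disjoint domains, with each concept extended by $0$. This class is $2$-thin and is not purely privately learnable. By the characterization in [2], its fractional clique number is $2^m$ at every order.

## 8. What remains open

*Question 1.1 for arbitrary classes.* Lemma 4.2 supplies $t$ distinct counterexamples at a cost of the right order. They need not lower the Littlestone dimension by $\Omega(t)$, because a few of them may determine the labels of the rest. We do not know how to discount this redundancy in general. By Theorem 4.4, if $\mathrm{CD}(H)\geq L\ell$ with $L>600$, then every $(\ell,k)$-learner for $H$ with $1\le k\le\ell$ has $k\ge 2^{L/48}$.

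*Matroids.* The flats of a matroid of rank $n$ form a class of Littlestone dimension $n$. Corollary 6.2 gives $\mathrm{CD}=O(n)$ for representable matroids. Theorem 5.2 gives it for direct sums of paving matroids, since the flats of a paving matroid of rank $n\ge 1$ form an $n$-thin class. Does it hold for every matroid?

*Mixed products.* The orthogonality argument of Section 5 and the rank argument of Section 6 do not combine. We do not know whether the linear bound holds for the product of a subspace class and many thin classes.
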